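\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\msg}{\mathsf{m}}
\newcommand{\nxt}{\mathrm{next}}
\newcommand{\prv}{\mathrm{prev}}

\title{Low-Degree Policies for Online Control:\\ The Complexity of Competing with the Optimal Controller}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the control of an unknown linear dynamical system with a general convex cost, and compare the learner with the best of \emph{all} causal policies. We call the learner $\alpha$-competitive if, up to an inverse-polynomial error, its average cost is at most the optimal cost under disturbances that are $\alpha$ times larger. For positively homogeneous costs, such as norms, this is an $\alpha$-approximation of the optimum. We show that the price of being $\alpha$-competitive is $n^{\Theta(\log n/\log\alpha)}$, where $n$ bounds the dimension and the system parameters. First, for a known cost and an unknown noise distribution, we give an algorithm with this running time and polynomial sample complexity. In particular, convex stochastic control has a quasi-polynomial approximation scheme. Under the randomized Exponential Time Hypothesis, the exponent is optimal up to a constant factor. Second, for bandit feedback and Gaussian noise, we prove unconditionally that the same quantity is the number of steps that is necessary and sufficient. Both algorithms use policies of low degree in the past disturbances.
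\end{abstract}

\section{Introduction}

This paper asks how close an efficient learner can come to the optimal controller of an unknown linear dynamical system with a convex cost. For quadratic costs the optimal controller is linear. For other convex costs it is nonlinear and can be very complicated \cite{bemporad}, so the efficient algorithms of online control are usually measured against linear controllers instead. Plevrakis and Hazan \cite{PH} obtained $\sqrt T$-regret against that benchmark in polynomial time, and ended by asking whether there are useful nonlinear policy classes that remain tractable. We give a hierarchy of such classes that approaches the true optimum, together with lower bounds showing that its trade-off between accuracy and complexity is the best possible.

Formally, the state $x_t\in\R^{d_x}$ and the control $u_t\in\R^{d_u}$ satisfy
\begin{equation}\label{eq:lds}
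x_{t+1}=Ax_t+Bu_t+w_t,\qquad x_1=0,
\end{equation}
where $A,B$ are unknown and the disturbances $w_t$ are i.i.d.\ with mean zero. The learner sees $x_t$, chooses $u_t$, and pays $c(z_t)$, where $z_t=(x_t,u_t)$ and $c$ is convex. As in \cite{PH}, either $c$ is known, or the learner only observes the number $c(z_t)$ (bandit feedback). A single parameter $n$ bounds the dimensions and the other problem parameters (Section~\ref{sec:setup}).

For $\alpha\ge1$, our benchmark is
\begin{equation}\label{eq:bench}
J^*_\alpha=\inf_{\pi}\ \liminf_{T\to\infty}\frac1T\sum_{t=1}^T\E\,c(\alpha z_t^\pi),
\end{equation}
where $\pi$ ranges over all causal policies with bounded control power. These may be nonlinear, randomized and time-varying, and may have unbounded memory.

\begin{definition}\label{def:comp}
An algorithm is \emph{$\alpha$-competitive at horizon $T\ge n$} if on every instance of size $n$,
\[
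\frac1T\sum_{t=1}^T\E\,c(z_t)\le J^*_\alpha+\frac1n .
\]
\end{definition}

\subsubsection*{The meaning of the benchmark}
The sequence $\alpha z_t^\pi$ is a trajectory of \eqref{eq:lds} with disturbances $\alpha w_t$. So $J^*_\alpha$ is the optimal cost when the noise, and with it the control budget, is $\alpha$ times larger. This is a form of resource augmentation \cite{KP}. Call $c$ a \emph{gauge} if it is nonnegative, convex and positively homogeneous; every norm is a gauge. For gauges $J^*_\alpha=\alpha J^*_1$, so $\alpha$ is an ordinary approximation ratio. Our upper bounds hold for all convex Lipschitz costs, and our lower bounds hold already for gauges.

\subsubsection*{Beyond linear policies: the challenge of planning}
The problem is difficult even when the system is known. Dynamic programming on a grid takes time exponential in the dimension. Scenario trees take time exponential in the planning horizon, and their general guarantees need a horizon polynomial in $n$ to reach error $1/n$. We avoid both exponentials by smoothing the optimal policy. Running it on partly resampled disturbances and averaging does not increase the cost, by convexity. The averaging shrinks the disturbance by a factor $\alpha$, but it shrinks every interaction among $j$ disturbances by $\alpha^j$. Hence only interactions of order $O(\log_\alpha n)$ matter.

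\subsection{Statement of results}
We write $\log_\alpha n=\log n/\log\alpha$. For $\alpha=1+\epsilon\le2$, this is $\Theta(\epsilon^{-1}\log n)$.

\begin{theorem}[informal]\label{inf:known}
For a known cost function, unknown dynamics and an unknown noise distribution, Algorithm~\ref{alg:known} is $\alpha$-competitive after $\poly(n)$ steps and runs in time $n^{O(\log_\alpha n)}$. Under the randomized Exponential Time Hypothesis (ETH), time $n^{\Omega(\log_\alpha n)}$ is necessary for every fixed $\alpha>1$, even when the dynamics and the noise distribution are known.
\end{theorem}

\begin{theorem}[informal]\label{inf:bandit}
For bandit feedback and Gaussian noise, Algorithm~\ref{alg:bandit} is $\alpha$-competitive after $n^{O(\log_\alpha n)}$ steps. Every algorithm, whatever its running time, needs $n^{\Omega(\log_\alpha n)}$ steps. Thus, for $\poly(n)\le T\le\exp(n^{1/25})$, the best ratio achievable in $T$ steps is
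\[
\exp\left(\Theta\left(\frac{\log^2n}{\log T}\right)\right).
\]
\end{theorem}

The hidden constants do not depend on $\alpha$. They are large, and we have not tried to reduce them. The formal statements are Theorems~\ref{thm:known}, \ref{thm:hard}, \ref{thm:bandit} and~\ref{thm:banditlb}.

\subsection{Prior Work}

\paragraph{Online control with convex costs:}
The standard benchmark is the class of disturbance-feedback controllers, which are linear in the past disturbances \cite{ABHKS}. For unknown dynamics, efficient $\sqrt T$-regret against this class was obtained in \cite{PH} for a fixed cost, known or under bandit feedback, and in \cite{CCK1,CCK2} for stochastic and adversarial costs. Regret against richer classes is known given an optimistic planning oracle \cite{KKLOS}, or, for known dynamics, by simulating the policies in the class \cite{Xu}. These results do not bound the time needed to compete with all policies. Our guarantee differs in kind from a $\sqrt T$-regret bound: the comparator is unrestricted, and we pay a factor $\alpha$.

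\paragraph{Multistage stochastic programming:}
For general convex costs, the known bounds are exponential in the number of stages \cite{SN,LZ} or in the dimension \cite{Lan}; see \cite{BG} for recent work under strong convexity. Polynomial decision rules were proposed in \cite{BIP,BK}. We are not aware of an earlier result showing that logarithmic degree suffices. Sample average approximation and re-planning over a shrinking horizon, which we use, are standard.

\paragraph{Noise operators:}
Smoothing a function and truncating its expansion is a standard method in learning theory \cite{KOS,OD}. It is combined with a perturbed benchmark in \cite{CKKMS}. For functions with values in a normed space, the projection to degree one is governed by Pisier's inequality \cite{Pisier,IRRRY}. Our bandit instance is inspired by Bourgain's proof that this inequality is tight \cite{Bourgain}.

\paragraph{Hardness:}
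Stochastic optimization has long been related to games against nature and to counting \cite{Papa,DS}. Quasi-polynomial algorithms that are optimal under ETH \cite{IP} are known for other problems, such as free games \cite{AIM}. Our reduction uses the sum-check protocol \cite{LFKN}, list decoding \cite{Sudan,GS} and moment relaxations \cite{Lasserre}. Its new feature is that it withstands the smoothing described above.

\subsection{Paper Organization}
Section~\ref{sec:setup} states the assumptions. Section~\ref{sec:warmup} is a warmup with no learning, in which we show that low-degree policies are nearly optimal. Sections~\ref{sec:known} and~\ref{sec:hard} contain the algorithm and the lower bound for a known cost. Section~\ref{sec:bandit} treats bandit feedback. Two standard lemmas are proved in the appendix.

\section{Notation, assumptions and policy class}\label{sec:setup}

\paragraph{Notation.}
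We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|X\|_{L^p}=(\E\|X\|^p)^{1/p}$, and $\Theta=(A\ B)$. The constants in $O(\cdot)$ and $\poly(\cdot)$ are absolute. Throughout, $n$ is a known integer, larger than an absolute constant, and $1+1/n\le\alpha\le n$. An instance has \emph{size $n$} if $d_x+d_u\le n$ and the following hold.

\begin{assumption}
$\|B\|\le n$, and $A$ is $(\kappa,\gamma)$-strongly stable with $\kappa,\gamma^{-1}\le n$. That is, $A=WA_0W^{-1}$ with $\|A_0\|\le1-\gamma$ and $\|W\|,\|W^{-1}\|\le\kappa$.
\end{assumption}

\begin{assumption}
The cost $c$ is convex and $1$-Lipschitz, and $c(0)=0$.
\end{assumption}

\begin{assumption}\label{as:noise}
The disturbances are i.i.d., with $\E w_t=0$, $\E w_tw_t^\top\succeq I/n$ and $\|w_t\|_{L^4}\le n$.
\end{assumption}

The noise $N(0,I)$ of \cite{PH} satisfies Assumption~\ref{as:noise}. Since $n$ is only an upper bound, increasing it reduces the additive error in Definition~\ref{def:comp} to any desired level. We will often use the bounds
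\begin{equation}\label{eq:stab}
\sum_{i\ge0}\|A^i\|\le n^3,\qquad \|x_t\|_{L^p}\le n^4\Big(1+\max_{s<t}\|u_s\|_{L^p}\Big)\quad(1\le p\le4).
\end{equation}

The policies in \eqref{eq:bench} are those in which $u_t$ is a measurable function of $w_1,\dots,w_{t-1}$ and an independent random seed, with $\|u_t\|_{L^2}\le n$ for all $t$. They may depend on the instance. By \eqref{eq:stab}, they satisfy $\|z_t\|_{L^2}\le3n^5$.

A known cost is accessed through an oracle for its values. In the upper bounds we count arithmetic operations, random samples and oracle calls. In Section~\ref{sec:hard}, an algorithm is a randomized Turing machine that may ask for $c(z)$ to any number of bits.

\section{Warmup: smoothing the optimal policy}\label{sec:warmup}

We work with episodes of length $m$ and policies of degree $k$, where
\[
m=n^{40},\qquad k=\lceil8\log_\alpha n\rceil .
\]
Consider square-integrable functions of $w=(w_1,\dots,w_m)$. We use two notions of degree. Each comes with a $\rho$-correlated copy $w'$ of $w$, which has the same law as $w$.
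\begin{itemize}
\item \emph{Interaction degree}, for any noise. A function has degree at most $k$ if it is a sum of functions that each depend on at most $k$ of the vectors $w_h$. Independently for each $h$, the vector $w_h'$ equals $w_h$ with probability $\rho$ and is a fresh sample otherwise.
\item \emph{Polynomial degree}, for $N(0,I)$ noise. Here $w'=\rho w+\sqrt{1-\rho^2}\,g$, where $g$ is an independent copy of $w$.
\end{itemize}
Let $\cP_j$ be the orthogonal projection onto the $j$-th level of the Hoeffding decomposition in the first case, and of the Hermite decomposition in the second. Let $\cN_\rho f(w)=\E[f(w')\mid w]$. The following facts are standard \cite[Chapters 8 and 11]{OD}:
\begin{enumerate}
\item[(i)] $\cN_\rho=\sum_{j\ge0}\rho^j\cP_j$;
\item[(ii)] $\cP_1w_h=w_h$, because the noise is centered;
\item[(iii)] if $f$ depends only on $w_1,\dots,w_{h-1}$, then so does $\cP_jf$.
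\end{enumerate}

\begin{theorem}\label{thm:approx}
For either notion of degree, there are functions $u^\circ_h(w_1,\dots,w_{h-1})$, $h\le m$, of degree at most $k$ and with $\|u^\circ_h\|_{L^2}\le n^2$, whose trajectory from $x_1=0$ satisfies
\[
\frac1m\sum_{h=1}^m\E\,c(z^\circ_h)\le J^*_\alpha+n^{-2}.
\]
\end{theorem}

\begin{proof}
We first extract one episode. The terms in \eqref{eq:bench} are bounded, so there are a policy $\pi$ and a window $s+1,\dots,s+m$ on which the average of $\E c(\alpha z_t^\pi)$ is at most $J^*_\alpha+n^{-3}$. Replace $z^\pi_{s+h}$ by its conditional expectation given $w_{s+1},\dots,w_{s+m}$, and shift time by $s$. The result is causal and satisfies the dynamics. By Jensen's inequality, neither its cost nor its control power has increased. Its initial state is deterministic and has norm at most $3n^5$. By \eqref{eq:stab}, moving this state to $0$ while keeping the controls changes the average cost by at most $3\alpha n^8/m$. We obtain a causal trajectory $z_1,\dots,z_m$ from $x_1=0$ with
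\[
\|u_h\|_{L^2}\le n,\qquad\|z_h\|_{L^2}\le3n^5,\qquad\frac1m\sum_h\E c(\alpha z_h)\le J^*_\alpha+2n^{-3}.
\]
Now define
\[
z_h^\circ=\sum_{j\le k}\alpha^{1-j}\cP_jz_h .
\]
This operator is linear and fixes $w_h$, by (ii). Applying it to both sides of \eqref{eq:lds} shows that $z^\circ$ is a trajectory with the same disturbances. It is causal by (iii), has degree at most $k$, and satisfies $\|u_h^\circ\|_{L^2}\le\alpha n\le n^2$.

By Jensen's inequality, $\E c(\cN_{1/\alpha}(\alpha z_h))\le\E c(\alpha z_h)$. By (i),
\[
\big\|\cN_{1/\alpha}(\alpha z_h)-z_h^\circ\big\|_{L^2}^2=\sum_{j>k}\alpha^{2-2j}\|\cP_jz_h\|_{L^2}^2\le\big(\alpha^{-k}\cdot3n^5\big)^2\le(3n^{-3})^2 .
\]
Since $c$ is $1$-Lipschitz, the average cost of $z^\circ$ is at most $J^*_\alpha+5n^{-3}$.
\end{proof}

\section{General case for known cost function}\label{sec:known}

\subsection{Two standard tools}
Both of our algorithms begin by estimating the system.

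\begin{lemma}\label{lem:id}
After $T_0\ge2$ steps with independent uniform controls in $\{\pm1\}^{d_u}$, one can compute in polynomial time an estimate $\widehat\Theta=(\widehat A\ \widehat B)$ whose error $\Delta=\widehat\Theta-\Theta$ satisfies $\E\|\Delta\|^2\le\poly(n)/T_0$.
\end{lemma}

Both also use the one-point gradient method of Flaxman, Kalai and McMahan \cite{FKM}, over a compact convex set $\cX\subset\R^p$ and with a parameter $\delta\le1$. In round $e$, the method draws a uniform unit vector $v_e$, queries $\widetilde M_e=M_e+\delta v_e$, and receives a number $f_e$. It then lets $M_{e+1}$ be the projection of $M_e-\delta^2pf_ev_e$ onto $\cX$.

\begin{lemma}\label{lem:fkm}
Suppose that $p$ and the diameter of $\cX$ are at most $Q$. For each $e$, let $F_e$ be a convex function that is determined by the past before round $e$ and is $Q$-Lipschitz within distance $1$ of $\cX$. Suppose that
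\[
\E f_e^2\le Q^2,\qquad\E\big|\E[f_e\mid\text{past},v_e]-F_e(\widetilde M_e)\big|\le Q\delta^2 .
\]
Then for every fixed $M\in\cX$ and every $L\ge\delta^{-4}$,
\[
\frac1L\sum_{e=1}^L\E\big[F_e(\widetilde M_e)-F_e(M)\big]\le5Q^4\delta .
\]
The same bound holds with $M_e$ in place of $\widetilde M_e$.
\end{lemma}

\subsection{Low-degree plans}
Policies of low interaction degree form an infinite-dimensional class. We therefore optimize them only over sampled disturbances, and re-plan at every step.

Let $N=\poly(n)$ be a sufficiently large power of two. Arrange the first $T_0=mN$ disturbances in an array $(\omega_{s,i})_{s\in[m],i\in[N]}$, and let $I_1,\dots,I_m$ be independent uniform indices in $[N]$. A \emph{plan from stage $h$} is a sequence $U=(U_h,\dots,U_m)$, where $U_s$ is an $\R^{d_u}$-valued function of $I_h,\dots,I_{s-1}$ of interaction degree at most $k$. In particular, $U_h$ is a constant vector.

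Put $\|U\|^2=\sum_s\E_I\|U_s\|^2$. We use as coordinates the coefficients in the orthonormal basis formed by products of at most $k$ nonconstant Walsh functions of distinct indices. There are $n^{O(k)}$ coordinates, and the basis functions take values $\pm1$. The cost of a plan from state $x$ is
\begin{equation}\label{eq:plan}
F_{h,x}(U)=\E_I\sum_{s=h}^m\Big(c(X_s,U_s)+n^{-6}\|U_s\|^2\Big),
\end{equation}
where $X_h=x$ and $X_{s+1}=AX_s+BU_s+\omega_{s,I_s}$. This is a convex function of $U$. By \eqref{eq:stab} and Cauchy--Schwarz,
\begin{equation}\label{eq:coercive}
\big|F_{h,x}(U)-F_{h,x}(0)-n^{-6}\|U\|^2\big|\le2n^4\sqrt m\,\|U\|=2n^{24}\|U\| .
\end{equation}
So its minimum is attained in the ball $\cX=\{\|U\|\le2n^{30}\}$.

The learner knows neither $\Theta$ nor the array $\omega$. Let $\widehat F_{h,x}$ be \eqref{eq:plan} with $\Theta$ replaced by $\widehat\Theta$, and each disturbance $w_t$ in the array replaced by its residual $x_{t+1}-\widehat\Theta z_t$.

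\subsection{Algorithm and main result}

\begin{algorithm}[H]
Play random controls for $T_0=mN$ steps. Compute $\widehat\Theta$ (Lemma~\ref{lem:id}) and the residuals.\\
\For{each episode}{
\For{$h=1,\dots,m$}{
Observe the current state $x$.\\
Approximately minimize $\widehat F_{h,x}$ over $\cX$ by the one-point method, sampling fresh indices for each query. Let $U$ be the average of the iterates.\\
Apply the control $U_h$.
}}
\caption{Low-degree predictive control}\label{alg:known}
\end{algorithm}

\begin{theorem}\label{thm:known}
There is an absolute constant $C$ such that Algorithm~\ref{alg:known} is $\alpha$-competitive at every horizon $T\ge n^C$ and takes time $n^{C\log_\alpha n}$ per step.
\end{theorem}

\subsection{Proof: the key steps}
Let $V_h(x)=\min_UF_{h,x}(U)$ and $V_{m+1}=0$. The function $V_h$ is $n^3$-Lipschitz and depends only on rows $h,\dots,m$ of the array. All applied controls have norm at most $2n^{30}$, so $\|x_t\|_{L^2}\le3n^{34}$ at all times. We fix an episode and index its steps by $h$. Below, the factors $\poly(n)$ do not depend on the choice of $N$.

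\subsubsection*{The computed plan is nearly optimal}
\begin{lemma}\label{lem:solve}
The plan $U$ at stage $h$ can be computed in time $n^{O(k)}$ so that
\[
\E[F_{h,x_h}(U)-V_h(x_h)]\le2n^{-3}.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:id}, the event $\|\Delta\|>\gamma/(2\kappa^2)$ has probability at most $\poly(n)/N$. On this event the suboptimality is at most $\poly(n)$, by \eqref{eq:coercive}. Off it, $\widehat A$ is $(\kappa,\gamma/2)$-strongly stable, with the same matrix $W$. We now assume the second case.

To answer a query $U'$, we sample $I$ and return the simulated cost of $U'$ minus that of the zero plan. This is an unbiased estimate of $\widehat F_{h,x_h}(U')-\widehat F_{h,x_h}(0)$, and it is bounded by $n^{O(k)}$. So Lemma~\ref{lem:fkm} applies with $Q=n^{O(k)}$. By convexity, after $n^{O(k)}$ rounds the average iterate is $n^{-3}$-optimal for $\widehat F_{h,x_h}$ over $\cX$ in expectation.

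To compare $\widehat F$ with $F$, we couple the two simulations, as in \cite{PH}. The residuals $\widehat\omega$ and the simulated states $\widehat X_s$ satisfy
\[
\widehat X_{s+1}-X_{s+1}=\widehat A(\widehat X_s-X_s)+\Delta\cdot(X_s,U_s)+(\widehat\omega_{s,I_s}-\omega_{s,I_s}).
\]
The residual at time $t$ differs from $w_t$ by $-\Delta z_t$. Hence
\[
\sup_{\cX}|\widehat F_{h,x_h}-F_{h,x_h}|\le\poly(n)\,\|\Delta\|\Big(1+\|x_h\|+\frac1{T_0}\sum_{t\le T_0}(\|w_t\|+\|z_t\|)\Big).
\]
By Cauchy--Schwarz, the right side has expectation at most $\poly(n)/\sqrt N$. Taking $N$ large proves the lemma.
\end{proof}

\subsubsection*{Sampled disturbances represent unseen ones}
Define
\[
\mathrm{err}_h(y)=\E_wV_{h+1}(y+w)-\frac1N\sum_{i=1}^NV_{h+1}(y+\omega_{h,i}).
\]

\begin{lemma}\label{lem:unif}
$\E|\mathrm{err}_h(\Theta z_h)|\le n^{-3}$.
\end{lemma}

\begin{proof}
Row $h$ of the array is independent of $V_{h+1}$. Subtracting $V_{h+1}(y)$ from each term leaves $\mathrm{err}_h(y)$ unchanged, and $|V_{h+1}(y+w)-V_{h+1}(y)|\le n^3\|w\|$. Take a $(1/N)$-net of the ball of radius $N$, with at most $(3N^2)^n$ points. By symmetrization and the maximal inequality for Rademacher sums, the expected maximum of $|\mathrm{err}_h|$ over the net is $O(n^4\sqrt{n\log N/N})$. Since $\mathrm{err}_h$ is $2n^3$-Lipschitz, the same bound holds over the ball.

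The point $\Theta z_h$ lies outside the ball with probability at most $\poly(n)/N^2$. For all $y$ we have $|\mathrm{err}_h(y)|\le n^3(n+\frac1N\sum_i\|\omega_{h,i}\|)$. By Cauchy--Schwarz, this case contributes at most $\poly(n)/N$.
\end{proof}

\subsubsection*{The telescoping argument}
Fixing $I_h=i$ in a plan from stage $h$ leaves a plan from stage $h+1$, because fixing a variable does not increase the degree. Therefore every plan satisfies
\[
F_{h,x}(U)\ge c(x,U_h)+\frac1N\sum_{i=1}^NV_{h+1}(Ax+BU_h+\omega_{h,i}).
\]
The real disturbance at stage $h$ is independent of the array and of $z_h$. So Lemmas~\ref{lem:solve} and~\ref{lem:unif} give
\[
\E[c(z_h)+V_{h+1}(x_{h+1})]\le\E V_h(x_h)+3n^{-3}.
\]
We sum over $h$. The state $x$ at the start of the episode satisfies $\E V_1(x)\le\E V_1(0)+3n^{37}$. Thus the expected average cost of the episode is at most $\E V_1(0)/m+6n^{-3}$.

To bound $\E V_1(0)$, take the policy of Theorem~\ref{thm:approx} for interaction degree, and set
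\[
U_s=u^\circ_s(\omega_{1,I_1},\dots,\omega_{s-1,I_{s-1}}).
\]
This is a plan from stage $1$. When we average over both the array and the indices, $(\omega_{s,I_s})_s$ is an i.i.d.\ sequence with the true noise law. Hence $\E V_1(0)/m\le J^*_\alpha+n^{-2}+n^{-6}\cdot n^4$.

Every complete episode thus has expected average cost at most $J^*_\alpha+3n^{-2}$. At most $T_0+m$ steps lie outside complete episodes, and each exceeds $J^*_\alpha$ by at most $\poly(n)$ in expectation. Their contribution is negligible for $T\ge n^C$. This proves Theorem~\ref{thm:known}. \qed

\section{Lower bound for known cost function}\label{sec:hard}

The randomized ETH states that for some $\delta_0>0$, no bounded-error randomized algorithm decides 3-SAT on $s$ variables in time $2^{\delta_0s}$.

\begin{theorem}\label{thm:hard}
Assume the randomized ETH. There is a constant $c_0>0$ such that the following hold, even if the cost is a gauge and the algorithm is given $A$, $B$ and the noise distribution.
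\begin{enumerate}
\item For every fixed rational $\alpha>1$, no algorithm with total running time $n^{c_0\log_\alpha n}$ is $\alpha$-competitive for all large $n$, at any choice of horizons $T(n)\ge n$.
\item No algorithm with total running time $\poly(n)$ is $n^{o(1)}$-competitive.
\end{enumerate}
\end{theorem}

The controller will be the prover in the sum-check protocol, and the disturbances will be the verifier's challenges. The obstacle is the averaging of Section~\ref{sec:warmup}. A controller that may pay a factor $\alpha$ can answer with a mixture of transcripts, in which each challenge is the real one only with probability $1/\alpha$. It can even arrange that no transcript in the mixture is entirely real.

We therefore run a separate protocol on each of many subsets of the challenges. Any mixture must give noticeable weight to the real transcript of some subset, and a semidefinite constraint enforces this efficiently. Constraints based on list decoding then make the protocol sound against transcripts of small weight.

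\subsection{A convex game}

\paragraph{Parameters.}
Let $D=2^\sigma$ be large, and let $\alpha$ be a rational with at most $D$ bits and $1+1/D\le\alpha\le\sqrt{D/6}$. Set
\[
\Lambda=\alpha^2,\qquad\theta=\frac1{6\Lambda},\qquad b=\max\Big\{1,\Big\lfloor\frac1{2(\Lambda-1)}\Big\rfloor\Big\},\qquad\eta=D^{-11}.
\]
Let $\ell$ be the largest power of two with $\theta^\ell\ge1/D$, and put $K=\lceil12\ell/\theta^2\rceil$ and $R=b\ell$. Then, for an absolute constant $c_1>0$,
\begin{equation}\label{eq:params}
\frac b\Lambda-(b-1)\ge3\theta,\qquad\binom K\ell\le\Big(\frac{36}{\theta^2}\Big)^\ell\le D^4,\qquad\frac{c_1\sigma}{\log_2\alpha}\le R\le b\sigma\le D^2 .
\end{equation}
For the first inequality, the left side is $1/\Lambda$ if $b=1$ and is at least $1/2$ otherwise. For the lower bound on $R$, use $\ell\ge\sigma/(2\log_2(6\Lambda))$, and $b\ge1/(4(\Lambda-1))$ when $\Lambda\le3/2$.

\paragraph{Arithmetization.}
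Let $\varphi$ be a 3-CNF formula with $R\sigma$ variables and at most $D$ clauses, and let $\#\varphi$ be its number of satisfying assignments. Let $q\in[D^{40},2D^{40}]$ be prime, $\F=\F_q$, and $H=\{0,\dots,D-1\}\subset\F$. Encode each group of $\sigma$ variables by an element of $H$. Each Boolean variable is then a univariate polynomial of degree less than $D$. Let $\Phi:\F^R\to\F$ be the product, over the clauses, of $1-\prod(1-\text{literal})$. It can be evaluated in time $\poly(D)$, has degree at most $d=3D^2$ in each variable, and its sum over $H^R$ is $\#\varphi\bmod q$.

\paragraph{Messages and claims.}
A \emph{claim} is an element of $\F^3$. A \emph{message} is a triple $\msg=(a',h,g)$, where $a',h\in\F$ and $g$ is a univariate polynomial of degree at most $d$. Define the claims
\[
\prv(\msg)=\Big(a',\,h,\,\sum_{x\in H}g(x)\Big),\qquad\nxt(\msg,a)=\big(a,\ h+a'a,\ g(a)\big).
\]
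Two distinct messages have the same $\nxt(\cdot,a)$ for at most $d$ values of $a$.

For challenges $r\in\F^R$, put $r_0=h_0=0$ and $h_j=h_{j-1}+r_{j-1}r_j$. The \emph{honest} messages and claims are
\[
\msg_j(r)=\Big(r_{j-1},\ h_{j-1},\ \sum_{x\in H^{R-j}}\Phi(r_1,\dots,r_{j-1},\,\cdot\,,x)\Big),\qquad\xi_j(r)=\nxt(\msg_j(r),r_j),
\]
with $\xi_0=(0,0,\#\varphi\bmod q)$. The message $\msg_j(r)$ depends only on $r_1,\dots,r_{j-1}$, and $\prv(\msg_j(r))=\xi_{j-1}(r)$. The last claim $\xi_R(r)=(r_R,h_R,\Phi(r))$ is efficiently computable.

\paragraph{The game.}
There are $\tau=Kb$ stages, divided into $K$ consecutive blocks of length $b$. At stage $i$ the player moves, and then a uniform $a_i\in\F$ is revealed. We encode it by the centered vector $w_i=e_{a_i}-\mathbf 1/q\in\R^{\F}$.

Each set $S$ of $\ell$ blocks contains $R$ stages, and we write $a_S\in\F^R$ for their challenges. At the $j$-th of these stages, the player's move includes a \emph{table} $\mu_{S,j}:\F^3\to\R$. Let $\mu_{S,0}$ be the fixed indicator function of $(0,0,0)$. For a table $\mu$ and a message $\msg$, write
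\[
\mu[\msg]=\frac1q\sum_{a\in\F}\mu(\nxt(\msg,a)).
\]
The \emph{outcome} of the game is the vector $(w,\mu)$ of all encoded challenges and all submitted tables. By \eqref{eq:params}, its dimension is $\poly(D)$.

\paragraph{The target set.}
A \emph{vertex} $v$ is a block together with a symbol $v_i\in\F$ for each stage $i$ of that block. It is \emph{true} if all its symbols equal the challenges. Put
\[
\lambda_v(w)=\sum_{i\text{ in the block of }v}w_i(v_i)-(b-1)-\theta .
\]
A set $S$ of $\ell$ blocks and a string $r\in\F^R$ define a set $I(S,r)$ of $\ell$ vertices, by writing $r$ along the stages of $S$.

A \emph{pseudo-moment vector} $y$ has an entry $y_I\ge0$ for each set $I$ of at most $2\ell$ vertices. We require that $y_\emptyset=1$, that $y_I\le y_{I'}$ whenever $I'\subseteq I$, and that the matrix $(y_{I\cup I'})_{|I|,|I'|\le\ell}$ is positive semidefinite.

Let $\cB$ be the set of real vectors $(w,\mu)$ that satisfy the following, for all $i$, all $S$ and all $1\le j\le R$.
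\begin{enumerate}
\item[(B1)] $\sum_a\max\{w_i(a),0\}\le1$. Every entry of $\mu_{S,j}$ is at least $-\eta$, and $\sum_{h,x}|\mu_{S,j}(a,h,x)|\le1$ for every $a$.
\item[(B2)] $\mu_{S,j}[\msg]\le\mu_{S,j-1}(\prv(\msg))+2\eta$ for every message $\msg$.
\item[(B3)] There is one pseudo-moment vector $y$ such that $y_{\{v\}}\ge\lambda_v(w)$ for every vertex $v$, and $y_{I(S,r)}\le\mu_{S,R}(\xi_R(r))+\eta$ for every $S$ and $r$.
\end{enumerate}
The set $\cB$ is closed and convex. It contains every vector whose entries are at most $q^{-3}$ in absolute value. For (B3), use the vector $y^0$ that vanishes on all nonempty sets. Hence the gauge $\|z\|_{\cB}=\inf\{t>0:z\in t\cB\}$ is $q^3$-Lipschitz.

\subsection{Proof: the key steps}

\subsubsection*{The gap}
\begin{lemma}\label{lem:gap}
If $q$ divides $\#\varphi$, some strategy with $0/1$ tables always has its outcome in $\cB$. Otherwise, for every randomized strategy, the outcome lies in $\Lambda\cB$ with probability at most $D^{-2}$.
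\end{lemma}

\begin{proof}
Suppose that $q$ divides $\#\varphi$. Let $\mu_{S,j}$ be the indicator function of $\{\nxt(\msg_j(a_S),a):a\in\F\}$. It depends only on earlier challenges, and (B1) holds. For the honest message, (B2) reads $1\le1+2\eta$; when $j=1$ this uses $\xi_0=(0,0,0)$. For any other message the left side is at most $d/q\le\eta$.

For (B3), let $y_I=1$ if all vertices of $I$ are true, and $y_I=0$ otherwise. We have $\lambda_v(w)\le1$ for true vertices and $\lambda_v(w)<0$ for the others. If $y_{I(S,r)}=1$, then $r=a_S$ and $\mu_{S,R}(\xi_R(r))=1$. So the outcome is in $\cB$.

Now suppose that $q$ does not divide $\#\varphi$. Fix a strategy, and let $(\bar w,\bar\mu)$ be its outcome divided by $\Lambda$, with $\bar\mu_{S,0}=\mu_{S,0}$. We first show that
\begin{equation}\label{eq:heavy}
(\bar w,\bar\mu)\in\cB\quad\Longrightarrow\quad\bar\mu_{S,R}(\xi_R(a_S))+\eta\ge\tfrac34D^{-2}\ \text{ for some }S.
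\end{equation}
Take $y$ as in (B3), and let $v^1,\dots,v^K$ be the true vertices. By \eqref{eq:params} and $b/q\le\theta$, each of them has
\[
y_{\{v^i\}}\ge\frac b\Lambda\Big(1-\frac1q\Big)-(b-1)-\theta\ge\theta .
\]
Let $Y_p$ be the average of $y_{\{v^{i_1},\dots,v^{i_p}\}}$ over all tuples in $[K]^p$. Positive semidefiniteness and $y_\emptyset=1$ give the Cauchy--Schwarz inequality $Y_{2p}\ge Y_p^2$ for $p\le\ell$. Since $\ell$ is a power of two, $Y_{2\ell}\ge\theta^{2\ell}$. The fraction of tuples in $[K]^{2\ell}$ with fewer than $\ell$ distinct entries is at most
\[
\binom K\ell\Big(\frac\ell K\Big)^{2\ell}\le\Big(\frac{e\ell}K\Big)^\ell\le\frac{\theta^{2\ell}}4 .
\]
All entries of $y$ are at most $1$. So some set $I$ of at least $\ell$ true vertices has $y_I\ge\frac34\theta^{2\ell}\ge\frac34D^{-2}$. By monotonicity we may take $|I|=\ell$, that is, $I=I(S,a_S)$ for some $S$. Now (B3) gives \eqref{eq:heavy}.

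Next, fix $S$. Let $\mathcal E_j$ be the event that the tables $\bar\mu_{S,1},\dots,\bar\mu_{S,j}$ satisfy their constraints in (B1) and (B2). Define
\[
Z_j=\mathbf 1_{\mathcal E_j}\cdot\big(\bar\mu_{S,j}(\xi_j(a_S))+\eta\big)\ge0 .
\]
Since $\xi_0\ne(0,0,0)$, we have $Z_0=\eta$. The event $\mathcal E_j$, the table $\bar\mu_{S,j}$ and the message $\msg_j(a_S)$ are all determined before the $j$-th challenge of $S$ is drawn. Averaging over that challenge and using (B2),
\[
\E Z_j=\E\Big[\mathbf 1_{\mathcal E_j}\big(\bar\mu_{S,j}[\msg_j(a_S)]+\eta\big)\Big]\le\E Z_{j-1}+2\eta .
\]
Thus $\E Z_R\le3D^{-9}$, and Markov's inequality gives $\Pr[Z_R\ge\frac34D^{-2}]\le4D^{-7}$. By \eqref{eq:heavy} and a union bound over at most $D^4$ sets $S$, the outcome lies in $\Lambda\cB$ with probability at most $4D^{-3}\le D^{-2}$.
\end{proof}

\subsubsection*{Polynomial-time evaluation}
The description of $\cB$ has superpolynomial size, but only polynomially many of its constraints matter at any given point. We use the following list-decoding theorem \cite{Sudan,GS}. Given at most $P$ points of $\F_q^2$, one can list, in time $\poly(P,q)$, all polynomials of degree at most $d$ whose graphs contain more than $2\sqrt{dP}$ of the points.

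\begin{lemma}\label{lem:eval}
The gauge $\|z\|_{\cB}$ can be computed to $p$ bits in time polynomial in $D$, $p$ and the bit length of $z$.
\end{lemma}

\begin{proof}
By bisection, it suffices to test membership in $\cB$ up to a rescaling arbitrarily close to $1$. Condition (B1) is checked directly, so assume that it holds.

A message $(a',h,g)$ that violates (B2) has $\mu_{S,j}[\msg]>\eta$. Entries are at most $1$, so $\mu_{S,j}(\nxt(\msg,a))\ge\eta/2$ for at least $\eta q/2$ values of $a$. Call $(a,x)$ heavy if some entry $\mu_{S,j}(a,\cdot,x)$ is at least $\eta/2$. There are at most $2q/\eta$ heavy points, and the graph of $g$ contains at least $\eta q/2>2\sqrt{2dq/\eta}$ of them. We list all such $g$ and try every pair $(a',h)$. This decides (B2).

For (B3), let $V$ be the set of vertices with $\lambda_v(w)>0$, and write $w_i^+=\max\{w_i,0\}$. Every $v\in V$ satisfies
\[
\prod_iw_i^+(v_i)\ge\sum_iw_i^+(v_i)-(b-1)>\theta .
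\]
By (B1), in each block at most $1/\theta$ prefixes of each length have product larger than $\theta$. So $|V|\le K/\theta$, and we can find $V$ by extending prefixes.

Setting $y_I=0$ for all $I\not\subseteq V$ preserves every condition in (B3). Indeed, the moment matrix becomes a principal submatrix padded with zeros, $\lambda_v(w)\le0$ outside $V$, and table entries are at least $-\eta$. At most $(eK/(2\ell\theta))^{2\ell}=\poly(D)$ variables remain. So (B3) is a semidefinite feasibility problem of size $\poly(D)$, whose data we can compute.

The pseudo-moment vectors on $V$ form a bounded set with the strictly feasible point $y_I=2^{-|I|}$. The ellipsoid method \cite{GLS} therefore minimizes the largest violation of the inequalities in (B3), up to error $\epsilon$, in time polynomial in the input length and $\log(1/\epsilon)$. Either it certifies that $z\notin\cB$, or the violation is at most $2\epsilon$. At the origin, with $y=y^0$, all these inequalities have slack at least $\eta$. So in the second case a convex combination shows that $(1-2\epsilon/\eta)z\in\cB$.
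\end{proof}

\subsubsection*{From the game to a linear system}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
A new game starts at every time step. The control $u_t$ has $\tau$ slots, and slot $i$ holds the stage-$i$ move of the game that started at time $t-i+1$. All running games use the same encoded challenge $w_t$ at time $t$. The state is a damped shift register with $\tau$ cells:
\[
x^{[1]}_{t+1}=(u_t,w_t),\qquad x^{[i+1]}_{t+1}=(1-1/\tau)\,x^{[i]}_t .
\]
This system has $\|A\|\le1-1/\tau$ and $\|B\|=1$. For $t>\tau$, the outcome of the game that has just ended is $Ox_t$, where the matrix $O$ selects and rescales coordinates and $\|O\|\le3$. The cost
\[
c(x,u)=\|Ox\|_{\cB}/(3q^3)
\]
is a $1$-Lipschitz gauge. From now on we measure costs in units of $1/(3q^3)$.

To satisfy Assumption~\ref{as:noise}, we add to each disturbance an independent uniform vector in $\{\pm n^{-1/2}\}^{d_x}$. For given controls, this moves each state by at most $\tau\sqrt{d_x/n}$, and the challenges can still be read from the disturbances. Take $n=D^{C_1}$ for a large even constant $C_1$. Then the instance has size $n$. Moreover, the effect of the added noise on the cost, the additive error in Definition~\ref{def:comp}, and $\tau/n$ are all at most $D^{-3}$.

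Run an $\alpha$-competitive algorithm on this instance, answering its oracle calls with Lemma~\ref{lem:eval}. Let $Z$ be the minimum of $\alpha^2$ and the cost at a uniformly random step. By Lemma~\ref{lem:gap},
\[
\E Z\le\alpha(1+2D^{-3})\quad\text{if }q\mid\#\varphi,\qquad\qquad\E Z\ge\alpha^2(1-2D^{-2})\quad\text{otherwise}.
\]
These bounds differ by at least $1/(2D)$, and $0\le Z\le D$. So $\poly(D)$ runs decide whether $q$ divides $\#\varphi$, with error probability $e^{-D}$. A positive integer at most $2^{R\sigma}$ has at most $R\sigma$ prime factors. Repeating with $R\sigma+1$ primes therefore decides whether $\varphi$ is satisfiable. The total time is polynomial in $D$ and in the running time of the algorithm.

Now consider a formula with $s$ variables and $O(s^3)$ clauses, where $s$ is large. For the first statement, take $\sigma=\lceil\sqrt{s\log_2\alpha/c_1}\,\rceil$. Then $R\sigma\ge s$ by \eqref{eq:params}, and we pad the formula with unused variables. The algorithm's running time is
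\[
n^{c_0\log_\alpha n}=2^{c_0C_1^2\sigma^2/\log_2\alpha}=2^{O(c_0s)} .
\]
This contradicts the randomized ETH when $c_0$ is small enough, independently of $\alpha$.

For the second statement, fix a small $\epsilon>0$, and take $\sigma=\lceil2\epsilon s/c_1\rceil$ and $\alpha=2^{\lceil\epsilon\sigma\rceil}$. Again $R\sigma\ge s$. Since $\alpha\ge n^{\epsilon/C_1}$, an $n^{o(1)}$-competitive algorithm is $\alpha$-competitive on gauges for large $n$. If it runs in polynomial time, we decide 3-SAT in time $2^{O(\epsilon s)}$, where the hidden constant depends only on the algorithm. This is a contradiction for small $\epsilon$.
\end{proof}

\section{General case for bandit feedback}\label{sec:bandit}

In this section $w_t\sim N(0,I)$, and the learner sees only the states and the exact values $c(z_t)$, as in \cite{PH}. It cannot simulate a plan, so it learns an explicit polynomial policy instead.

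\subsection{Algorithm and upper bound}
Let $\psi_h$ be the vector of orthonormal Hermite polynomials of degree at most $k$ in $(w_1,\dots,w_{h-1})$. Let $\bar\psi_h$ be $\psi_h$ evaluated after clipping each coordinate to $[-n^2,n^2]$. A policy is a sequence of matrices $M=(M^{[1]},\dots,M^{[m]})$ and applies the controls $M^{[h]}\bar\psi_h$. The domain is
\[
\cX=\{M:\|M^{[h]}\|_F\le n^2\text{ for all }h\}.
\]
For a sufficiently large $Q=n^{O(k)}$, set $\delta=1/(5n^2Q^4)$.

\begin{algorithm}[H]
Play random controls for $T_0=\lceil\delta^{-4}\rceil$ steps and compute $\widehat\Theta$ (Lemma~\ref{lem:id}).\\
\For{episodes $e=1,2,\dots$}{
Get the query $\widetilde M_e$ from the one-point method over $\cX$.\\
\For{$h=1,\dots,m$}{
Apply $u_h=\widetilde M_e^{[h]}\bar\psi_h(\widehat w_1,\dots,\widehat w_{h-1})$.\\
Observe $c(z_h)$ and $x_{h+1}$, and record $\widehat w_h=x_{h+1}-\widehat\Theta z_h$.
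}
Send $f_e=\frac1m\sum_hc(z_h)$ to the one-point method.
}
\caption{Polynomial disturbance feedback with bandit information}\label{alg:bandit}
\end{algorithm}

\begin{theorem}\label{thm:bandit}
There is an absolute constant $C$ such that Algorithm~\ref{alg:bandit} is $\alpha$-competitive at every horizon $T\ge n^{C\log_\alpha n}$ and runs in time $\poly(T)$.
\end{theorem}

\begin{proof}
Since $\alpha\ge1+1/n$, we have $k\le n^2$. The normalized univariate Hermite polynomials satisfy $|H_j(x)|\le(|x|+\sqrt j)^j$ and $H_j'=\sqrt jH_{j-1}$. So the dimension, the supremum norm and the Lipschitz constant of $\bar\psi_h$ are all $n^{O(k)}$, and so is $\|\psi_h\|_{L^4}$. Clipping changes a Gaussian input with probability at most $2mne^{-n^4/2}$. H\"older's inequality then gives $\|\psi_h-\bar\psi_h\|_{L^2}\le e^{-n}$.

Let $F_e(M)$ be the expected average cost of episode $e$, from its actual initial state, if policy $M$ is fed the true disturbances. This function is convex, $n^{O(k)}$-Lipschitz, and determined by the past. All applied controls are bounded by $n^{O(k)}$, so $\|z_t\|_{L^2}$ and $\|f_e\|_{L^2}$ are $n^{O(k)}$, whatever $\delta$ and $T_0$ are.

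We have $\widehat w_h-w_h=-\Delta z_h$. By Lemma~\ref{lem:id} and Cauchy--Schwarz, using $\widehat w$ in place of $w$ changes each control, and also $f_e$, by at most $n^{O(k)}/\sqrt{T_0}\le Q\delta^2$ in $L^1$. So Lemma~\ref{lem:fkm} applies. Over $L\ge\delta^{-4}$ episodes, for every fixed $M\in\cX$,
\[
\frac1L\sum_e\E f_e\le\frac1L\sum_e\E F_e(M)+2n^{-2}.
\]
The same comparison, with the orthonormality of $\psi_h$, gives $\E\|u_t\|\le2n^2$. Hence $\E\|x_t\|\le3n^6$ at all times.

Let $M^\circ\in\cX$ hold the Hermite coefficients of the policy in Theorem~\ref{thm:approx}. Accounting for the clipping and for the initial state,
\[
\E F_e(M^\circ)\le J^*_\alpha+n^{-2}+\poly(n)e^{-n}+3n^9/m\le J^*_\alpha+2n^{-2}.
\]
The steps outside complete episodes add $\poly(n)(T_0+m)/T$, which is negligible.
\end{proof}

\subsection{Lower bound}

\begin{theorem}\label{thm:banditlb}
Let $\alpha\ge1+n^{-1/25}$ and $n\le T\le n^{10^{-4}\log_\alpha n}$. No algorithm with bandit feedback is $\alpha$-competitive at horizon $T$. This holds even if the cost is a gauge, the noise is $N(0,I)$, and the algorithm knows that $A=B=0$.
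\end{theorem}

The idea is to hide a random polynomial map of high degree in the cost. A good control must be correlated with this map, while each observed cost reveals only polynomially many bits about it.

\paragraph{The instance.}
Let $d_x=\lceil n^{1/4}\rceil$, $d_u=\lfloor n/2\rfloor$, $\eta=n^{-1/4}$ and $\Lambda=\alpha^2$. Let $j$ be the largest even integer with $\Lambda^j\le n^{1/20}$, and put $S=\Lambda^j/j$. The hypotheses imply that $\log_\alpha n\ge10^4$, and hence
\begin{equation}\label{eq:j}
\Lambda,\,S,\,j\le n^{1/20},\qquad T\le n^{j/12-3}.
\end{equation}
Let $Y$ be an $\eta$-net of the unit sphere of $\R^{d_x}$ with $|Y|\le(3/\eta)^{d_x}$. Let $\nu(x)$ be the point of $Y$ nearest to $x/\|x\|$. For a $d_u\times d_x^{\,j}$ matrix $G$ with independent standard Gaussian entries, define
\[
\phi(y)=d_u^{-1/2}\,G\,y^{\otimes j},\qquad y\in Y .
\]
As in the Johnson--Lindenstrauss lemma \cite{JL}, for each pair $y,y'$ the inequality $|\langle\phi(y),\phi(y')\rangle-\langle y,y'\rangle^j|\le\eta$ fails with probability at most $4e^{-d_u\eta^2/8}$. So it holds for all pairs with probability at least $1/2$. We draw $G$ conditioned on this event.

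Round each coordinate of $\phi$ to a multiple of $n^{-2}$, and call the result $\bar\phi$. Then $\|\bar\phi-\phi\|\le1/n$, $\|\bar\phi\|\le2$, and $|\langle\bar\phi(y),\bar\phi(y')\rangle-\langle y,y'\rangle^j|\le2\eta$. Define the gauge
\[
c_G(x,u)=\max\Big\{\|x\|,\ \tfrac12\|u\|,\ \max_{y\in Y}\big(\Lambda\langle x,y\rangle-S\langle\bar\phi(y),u\rangle\big)\Big\}.
\]
The cost of the instance is $c_G/(3n^{1/20})$, which is $1$-Lipschitz. Below, $x\sim N(0,I)$ and $r=\E\|x\|\ge1$.

\begin{lemma}\label{lem:good}
The policy $u=\|x\|\,\bar\phi(\nu(x))$ satisfies $\|u\|_{L^2}\le n$ and $\E_x\,c_G(x,u)\le(1+3n^{-1/5})\,r$.
\end{lemma}

\begin{proof}
We have $\|u\|\le2\|x\|$. For $y\in Y$, put $t=\langle\nu(x),y\rangle$. The term of $c_G$ indexed by $y$ is at most
\[
\|x\|\big(\Lambda t-(\Lambda t)^j/j+\Lambda\eta+2S\eta\big).
\]
Since $j$ is even, $a-a^j/j\le1$ for every real $a$. Now use \eqref{eq:j}.
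\end{proof}

\begin{lemma}\label{lem:bad}
Fix a measurable map $\pi:\R^{d_x}\to\R^{d_u}$. With probability at least $1-2\exp(-n^{j/12})$ over $G$,
\[
\E_x\,c_G(x,\pi(x))\ge(\Lambda-3n^{-1/5})\,r .
\]
\end{lemma}

\begin{proof}
Let $\bar\pi(x)=\pi(x)$ if $\|\pi(x)\|\le2\Lambda\|x\|$, and $\bar\pi(x)=0$ otherwise. Using the term $y=\nu(x)$ in the first case and the term $\frac12\|u\|$ in the second,
\[
c_G(x,\pi(x))\ge\Lambda(1-\eta)\|x\|-S\langle\bar\phi(\nu(x)),\bar\pi(x)\rangle .
\]
So the expected cost is at least $\Lambda(1-\eta)r-2S\Lambda r/n-SZ$, where $Z=\E_x\langle\phi(\nu(x)),\bar\pi(x)\rangle$. It suffices to show that $Z\le\eta r$.

Before conditioning, $Z$ is a centered Gaussian variable. If $x'$ is an independent copy of $x$, then
\[
\E Z^2=\frac1{d_u}\E\big[\langle\bar\pi(x),\bar\pi(x')\rangle\langle\nu(x),\nu(x')\rangle^j\big]\le\frac{4\Lambda^2r^2}{d_u}\,\E\langle\nu(x),\nu(x')\rangle^j .
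\]
Here we used that $j$ is even and that the length of $x$ is independent of its direction. The inner product of two independent uniform unit vectors has $L^j$ norm at most $\sqrt{j/d_x}\le n^{-1/10}$. So the last expectation is at most $(n^{-1/10}+2\eta)^j\le n^{-j/12}$. Therefore
\[
\Pr[Z>\eta r]\le\exp\Big(-\frac{\eta^2d_u\,n^{j/12}}{8\Lambda^2}\Big)\le\exp(-n^{j/12}).
\]
Conditioning at most doubles this probability.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:banditlb}]
Fix $t\ge2$, and condition on the algorithm's random seed and on $x_1,\dots,x_{t-1}$. These, the matrix $G$, and $x_t=w_{t-1}$ are mutually independent. The map $\pi_t:x_t\mapsto u_t$ is now determined by the costs observed so far.

Label each observation by a term that attains the maximum in $c_G$. A label is either one of the first two terms or a pair $(y,\bar\phi(y))$. So there are at most $2+|Y|(4n^2+1)^{d_u}\le e^{n^2}$ labels. The label and the point $(x_s,u_s)$ determine the observed cost exactly. By induction, the sequence of labels determines all earlier controls and costs. Thus $\pi_t$ belongs to a family of at most $e^{n^2T}$ maps, and this family does not depend on $G$.

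By Lemma~\ref{lem:bad}, \eqref{eq:j} and a union bound, with probability at least $1-1/n$ every map in the family has expected cost at least $(\Lambda-3n^{-1/5})r$. Costs are nonnegative and $T\ge n$. So for some $G$,
\[
\frac1T\sum_{t=1}^T\E\,c_G(z_t)\ge(\alpha^2-4n^{-1/5})\,r .
\]
By Lemma~\ref{lem:good}, for an $\alpha$-competitive algorithm the left side is at most $\alpha(1+3n^{-1/5})r+3n^{-19/20}$. This is impossible, because $\alpha^2-\alpha\ge\alpha n^{-1/25}$.
\end{proof}

The same union bound limits explicit controllers. Fix any way of describing state-feedback laws with $n^{10^{-4}\log_\alpha n}$ bits, for example by piecewise affine maps or by neural networks. For $\alpha$ as in Theorem~\ref{thm:banditlb}, there is a gauge on which none of these laws comes within a factor $\alpha$ of the optimum.

\section{Summary and open questions}
We determined the complexity of competing with the optimal controller of a linear system with convex cost, up to a constant factor in the exponent. The quantity $n^{\Theta(\log_\alpha n)}$ is the running time when the cost is known, assuming the randomized ETH. It is the number of steps under bandit feedback with Gaussian noise, unconditionally. In both cases, low-degree disturbance feedback attains it.

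Three questions remain. First, the instances of Theorem~\ref{thm:hard} have discrete noise. Is there a polynomial-time approximation scheme for a known cost and Gaussian noise? By the last remark of Section~\ref{sec:bandit}, such a scheme could not simply output a short explicit state-feedback law. Second, our algorithms explore naively. Can they be combined with the geometric exploration of \cite{PH} so that the total additive error grows like $\sqrt T$? Third, can a bandit learner match Theorem~\ref{thm:bandit} for a broader class of disturbances, such as log-concave ones?

\appendix

\section{Least squares: Proof of Lemma~\ref{lem:id}}
Let $\Sigma=\frac1{T_0}\sum_{t\le T_0}z_tz_t^\top$. If $\Sigma\succeq I/(4n)$, let $\widehat\Theta$ be the least-squares estimate. Otherwise let $\widehat\Theta=0$.

By Assumption~\ref{as:noise}, $\E z_tz_t^\top\succeq I/n$ for $t\ge2$, so $\E\Sigma\succeq I/(2n)$. By \eqref{eq:stab}, $\|z_t\|_{L^4}\le\poly(n)$. Resampling one pair $(u_s,w_s)$ changes the vectors $z_t$ by amounts whose $L^4$ norms sum, over $t$, to at most $\poly(n)$. So it changes $\Sigma$ by at most $\poly(n)/T_0$ in $L^2$. The Efron--Stein inequality gives $\E\|\Sigma-\E\Sigma\|_F^2\le\poly(n)/T_0$. Hence the second case has probability at most $\poly(n)/T_0$, and in that case $\|\Delta\|=\|\Theta\|\le\poly(n)$.

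In the first case, $\Delta=(\frac1{T_0}\sum_tw_tz_t^\top)\Sigma^{-1}$ and $\|\Sigma^{-1}\|\le4n$. The terms $w_tz_t^\top$ are martingale differences, so $\E\|\frac1{T_0}\sum_tw_tz_t^\top\|_F^2\le\poly(n)/T_0$. \qed

\section{The one-point method: Proof of Lemma~\ref{lem:fkm}}
We follow \cite{FKM} and keep track of the bias. The update is projected gradient descent with step size $\delta^3$ and vectors $g_e=(p/\delta)f_ev_e$. These satisfy $\E\|g_e\|^2\le Q^4/\delta^2$. The usual telescoping of $\|M_e-M\|^2$ gives
\[
\frac1L\sum_{e=1}^L\E\langle g_e,M_e-M\rangle\le\frac{Q^2}{2\delta^3L}+\frac{\delta^3}2\cdot\frac{Q^4}{\delta^2}\le Q^4\delta .
\]
Let $\bar F_e(M)$ be the average of $F_e$ over the ball of radius $\delta$ around $M$. This function is convex and is within $Q\delta$ of $F_e$ on $\cX$. By the divergence theorem,
\[
\nabla\bar F_e(M_e)=\frac p\delta\,\E[F_e(\widetilde M_e)v_e\mid\text{past}].
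\]
The assumption on the bias now gives
\[
\E[\bar F_e(M_e)-\bar F_e(M)]\le\E\langle\nabla\bar F_e(M_e),M_e-M\rangle\le\E\langle g_e,M_e-M\rangle+Q^3\delta .
\]
Replacing $\bar F_e$ by $F_e$ costs $2Q\delta$, and replacing $M_e$ by $\widetilde M_e$ costs $Q\delta$. The total is at most $5Q^4\delta$. \qed

\end{document}
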